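\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Mk}{\mathcal M}

\begin{document}

\title{The Limits of Ascending Auctions and Walrasian Equilibrium\\ for Truncated Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Zwi, Lavi and Newman introduced the class $GGS(k,M)$ of gross substitute valuations truncated to a common value $M$ on all sets of at least $k$ items. For $k=2$ they showed that a Walrasian equilibrium always exists and gave an ascending auction for it. We show that neither result extends to any $k\ge 3$. Two players may have no equilibrium, and the worst ratio between the optimal welfare and its linear relaxation is $1-\Theta(1/k)$. Moreover, there are seven markets, each with an equilibrium, such that no ascending item-price auction that observes only the players' demands finds Walrasian prices in all of them, whatever its running time. Finally, deciding whether a price vector is envy free is polynomial for $k=3$ and NP-complete for every fixed $k\ge4$.
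\end{abstract}

\section{Introduction}

An ascending auction learns about the players only by raising prices, and it cannot take a raise back. For gross substitute (GS) valuations this is no obstacle. Kelso and Crawford~\cite{KC} proved that such valuations have a Walrasian equilibrium, and the auctions of Gul and Stacchetti~\cite{GS00} and Ausubel~\cite{Aus} reach one. Among classes that contain all unit-demand valuations, GS is maximal with guaranteed existence~\cite{GS99}. Further positive results must therefore give up some unit-demand valuations.

Ben-Zwi, Lavi and Newman~\cite{BLN} took this route. Their class $GGS(k,M)$ consists of GS valuations that are cut off at a common value $M$, which every set of $k$ items attains. These valuations are submodular, and in general not GS. The main result of~\cite{BLN} is that for $k=2$ an equilibrium always exists and an ascending auction finds it. Three questions are left open there for $k\ge3$. Does an equilibrium always exist? When it does, can an ascending auction find it? And, at least for constant $k$, is there a short witness that a price vector is not envy free?

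In this paper we answer all three questions. The first two answers show that $k=2$ is the last value for which either half of the result of~\cite{BLN} holds.

\vspace{2mm}
\noindent
{\bf Main Result: } For every $k\ge3$ there is a market with two $GGS(k,M)$ players and no Walrasian equilibrium. Furthermore, no ascending auction that posts item prices and observes demands can find Walrasian prices in every $GGS(k,M)$ market that has an equilibrium.
\vspace{3mm}

The second statement is the harder one, and it needs no complexity assumption. The auction may remember its whole history, see all the demand sets of every player, and raise prices by arbitrary real amounts. It may even be told that the market is one of seven explicit markets with seven players each. All seven share a Walrasian allocation, so only the prices are missing.

The reason is that the auction needs two pieces of information, and obtaining one can destroy its access to the other. It must first learn whether three particular items should become more expensive. For this it has to raise the price of one of two other goods. It must then learn which of the three items should stay cheapest. This is recorded in one player's values for sets that contain the good just raised. By now that player prefers a set of $k$ items, whose value is $M$ in every market and so reveals nothing.

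We also measure how far the markets can be from having an equilibrium. The ratio between the optimal welfare and the value of the winner determination linear program is always at least $1-1/k$, by an elementary argument. Our two-player example shows that it can be as low as $1-1/(6k+3)$.

For the third question the boundary lies one step further. When $k=3$, envy-freeness and existence of equilibrium can be decided in polynomial time by non-bipartite matching. For every fixed $k\ge4$ both problems are NP-complete, so short witnesses do not exist unless NP${}={}$co-NP. In this range it is also NP-hard to approximate the welfare within $1-c/k$, for an absolute constant $c>0$, while $1-1/k$ is attainable.

\subsection{Additional Related Literature}

The closest later work is by Ben-Zwi and Newman~\cite{BN}. Under a complexity assumption, they rule out efficient ascending auctions for minimal envy-free prices over the class of all submodular valuations. Their argument uses the hardness of deciding envy-freeness. Our impossibility is unconditional, concerns markets that do have an equilibrium, and holds already for $GGS(3,M)$, where that decision is easy.

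The method of hiding information from an ascending price path is due to earlier work. Gul and Stacchetti~\cite{GS00} used it to show that such a path cannot determine Vickrey payments for GS valuations. Blumrosen and Nisan~\cite{BlN} used it to show that it cannot determine an efficient allocation for general valuations. Sun and Yang~\cite{SY} reach an equilibrium for a class with complements by letting some prices fall.

Lehmann, Lehmann and Nisan~\cite{LLN} gave small submodular markets without equilibrium. Roughgarden and Talgam-Cohen~\cite{RT} showed how to derive non-existence from the hardness of welfare maximization. Reductions from exact cover, like the one we use, appear for single-minded players in~\cite{CR}. Deligkas, Melissourgos and Spirakis~\cite{DMS} proved that deciding existence is NP-hard for budget-additive players who value at most three items. Players in $GGS(3,M)$ also value at most three items, but the common cutoff makes the problem tractable for them.

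\section{Preliminaries and Structural Results}\label{sec:prelim}

A \emph{market} has a set $\Omega$ of $m$ items and $n$ players with monotone valuations $v_i:2^\Omega\to\R_+$, where $v_i(\emptyset)=0$. For a price vector $p\in\R_+^\Omega$ let $p(S)=\sum_{x\in S}p(x)$. The \emph{utility} of player $i$ from $S$ is $v_i(S)-p(S)$. His \emph{demand} $D_i(p)$ is the collection of sets of maximum utility. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$.

A price vector \emph{supports} an allocation of disjoint sets $(S_1,\dots,S_n)$ if $S_i\in D_i(p)$ for every $i$. It is \emph{envy free} if it supports some allocation. If in addition all unallocated items have price zero, then the price vector and the allocation are \emph{Walrasian}, and together they form a Walrasian equilibrium.

Let $\OPT$ be the maximum of the welfare $\sum_i v_i(S_i)$ over allocations. In a \emph{fractional allocation} each player has a probability distribution over sets, and each item is used at most once in expectation. Let $\LP$ be the maximum expected welfare of a fractional allocation. The dual of this linear program minimizes the Lyapunov function
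\[
\mathrm L(p)=p(\Omega)+\sum_i\max_S\big(v_i(S)-p(S)\big).
\]

\begin{fact}[\cite{BM,GS99}]\label{fact:lp}
A market has a Walrasian equilibrium if and only if $\OPT=\LP$. In that case the Walrasian price vectors are exactly the minimizers of $\mathrm L$ over $\R_+^\Omega$, and each of them supports every Walrasian allocation.
\end{fact}

A valuation is \emph{gross substitute} if, whenever $S$ is demanded at $p$ and $q\ge p$, some set demanded at $q$ contains every item of $S$ whose price did not change.

\begin{definition}[$GGS(k,M)$, \cite{BLN}]
A valuation $v$ is in $GGS(k,M)$ if $v=\min\{g,M\}$ for a GS valuation $g$ that satisfies $g(S)\le M$ when $|S|<k$ and $g(S)\ge M$ when $|S|\ge k$.
\end{definition}

Sets of fewer than $k$ items are called \emph{small}. In a $GGS(k,M)$ market all players have the same $k$ and $M$. Scaling all values changes $M>0$ arbitrarily, so we give each construction for one convenient $M$.

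\begin{definition}[ascending auction]\label{def:auction}
An \emph{ascending auction} posts price vectors $0=p_0\le p_1\le p_2\le\cdots$. After posting $p_t$ it observes $D_i(p_t)$ for every player $i$. It then stops or chooses $p_{t+1}$, as an arbitrary function of everything observed so far. It \emph{succeeds} on a market if it stops, and the last vector posted is Walrasian.
\end{definition}

This includes the auctions for GS and for $GGS(2,M)$ that are considered in~\cite{BLN}.

\subsection{Building $GGS(k,M)$ valuations}

For $L\subseteq\Omega$ let $\chi_L(S)$ be $1$ if $S$ meets $L$, and $0$ otherwise. We write $\chi_x$ for $\chi_{\{x\}}$. A family of sets is \emph{laminar} if any two of its members are nested or disjoint. A \emph{laminar function} is a non-negative combination of functions $\chi_L$ over a laminar family. Adding $\Omega$ and the singletons to a family keeps it laminar.

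GS valuations are the monotone M$^\natural$-concave set functions~\cite{FY}, and we use the following standard properties.

\begin{fact}\label{fact:gs}
$~$
\begin{enumerate}
\item Every laminar function is GS \emph{\cite{Mur}}.
\item GS valuations are submodular. A GS market has a Walrasian equilibrium, and an optimal allocation can be found with polynomially many value queries and in polynomial time \emph{\cite{KC,GS99,PL}}.
\item If $g$ is GS and $r\ge1$, then $S\mapsto\max\{g(T):T\subseteq S,\ |T|\le r\}$ is GS \emph{\cite{BLM}}.
\item Let $g$ be GS, let $p$ be a price vector, and let $d_1,d_2\notin\Omega$. The two-element sets $T\subseteq\Omega\cup\{d_1,d_2\}$ that maximize $g(T\cap\Omega)-p(T\cap\Omega)$ are the bases of a matroid \emph{\cite{Mur,MS}}.
\end{enumerate}
\end{fact}

\begin{lemma}[Slope and bonus]\label{lem:template}
Let $0\le s\le M/k$, and let $f$ be a laminar function with $f(S)\le s$ for all small $S$. Define $v(\emptyset)=0$, $v(S)=M$ for $|S|\ge k$, and
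\[
v(S)=M-(k-|S|)\,s+f(S)\qquad\text{for }1\le|S|<k .
\]
Then $v\in GGS(k,M)$. We call $s$ the \emph{slope} of $v$ and $f$ its \emph{bonus}.
\end{lemma}
\begin{proof}
The function $g(S)=(M-ks)\chi_\Omega(S)+s|S|+f(S)$ is laminar, hence GS. It equals $v$ and is at most $M$ on small sets. It is at least $M$ on all other sets.
\end{proof}

\section{$GGS(k,M)$ need not possess a Walrasian equilibrium}\label{sec:gap}

\begin{theorem}\label{thm:noeq}
For every $k\ge3$ there is a $GGS(k,M)$ market with two players and $k+1$ items in which
\[
\OPT\le\Big(1-\frac1{6k+3}\Big)\LP .
\]
In particular, this market has no Walrasian equilibrium.
\end{theorem}
\begin{proof}
Let $M=2k$ and $|\Omega|=k+1$. Choose distinct items $x,y,y'$ and put $G=\{y,y'\}$. Let $v_i=\min\{g_i,M\}$, where
\[
g_1(S)=2|S|+\chi_x(S),\qquad g_2(S)=|S|+\chi_x(S)+k\,\chi_G(S).
\]
Both functions are laminar and are at most $2k$ on small sets. A set of at least $k$ items misses at most one item, so it meets $G$. Hence both functions are at least $2k$ on such a set, and $v_1,v_2\in GGS(k,M)$.

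Suppose that player 2 receives $t$ items. If $t\le1$, the welfare is at most $2k+(k+1)$. If $t\ge2$, then since only one player receives $x$, the welfare is at most
\[
2(k+1-t)+t+1+k=3k+3-t\le 3k+1 .
\]
Thus $\OPT\le3k+1$.

Now give player 1 each of $\Omega-x$ and $\Omega\setminus G$ with probability $1/2$. Give player 2 each of $\{y\}$ and $\{y',x\}$ with probability $1/2$. Every item lies in exactly two of these four sets, so this is a fractional allocation. The four values are $2k$, $2k-1$, $k+1$ and $k+3$; the last one uses $k+3\le M$, that is, $k\ge3$. Hence $\LP\ge(6k+3)/2$, and Fact~\ref{fact:lp} completes the proof.
\end{proof}

The dependence on $k$ in this example is optimal up to a constant factor, for any number of players.

\begin{proposition}\label{prop:upper}
Every $GGS(k,M)$ market with $k\ge2$ has an allocation of welfare at least $(1-1/k)\LP$. For fixed $k$ it can be found in polynomial time.
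\end{proposition}
\begin{proof}
Write $v_i=\min\{g_i,M\}$ and let $h_i(S)=\max\{g_i(T):T\subseteq S,\ |T|\le k-1\}$. By Fact~\ref{fact:gs}, $h_i$ is GS. Clearly $h_i\le v_i$, with equality on small sets. If $|S|=k$, submodularity gives
\[
\sum_{x\in S}g_i(S-x)\ge(k-1)g_i(S)\ge(k-1)M,
\]
so $h_i(S)\ge(1-1/k)M$. By monotonicity, $h_i\ge(1-1/k)v_i$ everywhere.

Take an optimal allocation for $h_1,\dots,h_n$. Its welfare under the $h_i$ equals their fractional optimum, which is at least $(1-1/k)\LP$. Its welfare under the $v_i$ is no smaller.
\end{proof}

\begin{corollary}
For $k\ge3$, the infimum of $\OPT/\LP$ over $GGS(k,M)$ markets lies between $1-\frac1k$ and $1-\frac1{6k+3}$.
\end{corollary}

\section{No ascending auction for $GGS(k,M)$}\label{sec:auction}

Theorem~\ref{thm:noeq} leaves open whether an ascending auction can find an equilibrium in the markets that have one. We now show that it cannot.

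\begin{theorem}\label{thm:auction}
For every $k\ge3$ there are seven $GGS(k,M)$ markets, on the same $7$ players and $2k+6$ items, with the following properties. Each market has a Walrasian equilibrium, and one allocation is Walrasian in all seven. No ascending auction succeeds on all seven.
\end{theorem}

\subsection{The seven markets}

Let $M=10k^2$. The items are:
\begin{itemize}
\item a set $C=\{c_1,c_2,c_3\}$;
\item two pairs $A=\{a,a'\}$ and $B=\{b,b'\}$, which we call \emph{goods};
\item five items $w_1,\dots,w_5$;
\item two sets $Y$ and $Z$ of $k-3$ items each.
\end{itemize}
Put $F=C\cup Z$, so that $|F|=k$. The sets $Y$ and $Z$ are only padding, and the reader may first take $k=3$.

The players are $H$, $P$ and $1,\dots,5$. In the market $\Mk_0$ their valuations are given by Lemma~\ref{lem:template} with the parameters below. The last column defines an allocation $\mathcal S$ of all the items.

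\begin{center}
\begin{tabular}{c|c|l|l}
player & slope & bonus of a set $S$ & set in $\mathcal S$\\ \hline
$H$ & $8k$ & $f_0=6\chi_A+6\chi_B+|S\cap C|+8|S\cap Z|$ & $F$\\
$P$ & $8k+4$ & $8\chi_A+8\chi_B+8|S\cap Y|$ & $Y+a+b$\\
$1$ & $12$ & $6\chi_{w_1}+6\chi_A$ & $\{w_1,a'\}$\\
$2$ & $12$ & $6\chi_{w_2}+6\chi_A$ & $\{w_2\}$\\
$3$ & $12$ & $6\chi_{w_3}+6\chi_B$ & $\{w_3,b'\}$\\
$4$ & $12$ & $6\chi_{w_4}+6\chi_B$ & $\{w_4\}$\\
$5$ & $16$ & $6\chi_{w_5}$ & $\{w_5\}$
\end{tabular}
\end{center}

We call players $1,2$ the \emph{buyers of $A$}, and players $3,4$ the \emph{buyers of $B$}. For each good $G\in\{A,B\}$ and each $j\in\{1,2,3\}$, the market $\Mk_{G,j}$ is obtained from $\Mk_0$ by two changes.
\begin{enumerate}
\item The value of $H$ is lowered by $1$ on every small set that contains $c_j$ and meets $G$.
\item For each of the two buyers $i$ of the good \emph{other than} $G$, the value of the single set $\{w_i\}$ is lowered by $5$.
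\end{enumerate}
A good is \emph{high} in a market if its buyers underwent the second change, and \emph{low} otherwise. Thus both goods are low in $\Mk_0$, and only $G$ is low in $\Mk_{G,j}$. For a buyer who holds $\{w_i\}$, an item of his good has marginal value $18$ if the good is low, and $23$ if it is high.

\begin{claim}\label{cl:class}
All valuations in the seven markets are in $GGS(k,M)$.
\end{claim}
\begin{proof}
Every slope is at most $10k=M/k$. On small sets the bonus is at most $8k-12$ for $H$, at most $8k-8$ for $P$, and at most $12$ for the others. So Lemma~\ref{lem:template} applies in $\Mk_0$.

The first change replaces $f_0$ by $f_0-\chi_G-\chi_{c_j}+\chi_{G+c_j}$. This function is laminar and is at most $f_0$, so the lemma applies again.

After the second change, a buyer $i$ of the high good $G'$ has the valuation $\min\{g,M\}$ with
\[
g(S)=(M-12k-5)\chi_\Omega(S)+5\chi_{\Omega-w_i}(S)+12|S|+6\chi_{w_i}(S)+6\chi_{G'}(S).
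\]
This is laminar, since $G'\subseteq\Omega-w_i$. It is at most $M$ on small sets and at least $M$ on the others.
\end{proof}

The six markets $\Mk_{G,j}$ are carried to one another by permuting $C$ and by exchanging the two goods together with their buyers. These symmetries preserve $\mathcal S$, so it suffices to analyze $\Mk_0$ and $\Mk_{A,1}$. The next proposition is a direct calculation, which we give in the appendix.

\begin{proposition}[Existence]\label{prop:exist}
The allocation $\mathcal S$ is Walrasian in all seven markets. In $\Mk_0$ it is supported by the price $16$ on $F\cup Y$ and $18$ elsewhere. In $\Mk_{A,1}$ it is supported by the price $17$ on $c_1$, $23$ on both items of $B$, and $18$ elsewhere.
\end{proposition}

\subsection{Where an auction must end, and what it sees}

\begin{proposition}[Forced prices]\label{prop:forced}
Let $p$ be a Walrasian price vector of one of the seven markets. Then every item of $F$ costs at most $18$, and every item of $A\cup B$ costs at least $18$. Moreover:
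\begin{enumerate}
\item in $\Mk_0$, every item of $C$ costs exactly $16$;
\item in $\Mk_{G,j}$, we have $p(C)\ge53$ and $p(c_j)\le17$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Fact~\ref{fact:lp} and Proposition~\ref{prop:exist}, $p$ supports $\mathcal S$.

Players $2$ and $4$ do not gain by adding an item of their good. Hence each item of a low good costs at least $18$, and each item of a high good costs at least $23$. Players $1$ and $3$ do not gain by dropping $a'$ or $b'$. Hence $p(a')\le18$ if $A$ is low, and $p(b')\le18$ if $B$ is low.

Player $H$ holds $F$, and he values all sets of $k$ items equally. So no item of $F$ is more expensive than an item outside $F$. In particular $p(Z)\le p(Y)$. Since some good is low, every item of $F$ costs at most $18$.

Consider $\Mk_0$. Player $5$ does not gain by adding an item of $C$, so each such item costs at least $16$. Player $H$ values $Z+a'+b'$ at $M-12$ and does not prefer it to $F$. Therefore
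\[
p(C)\le12+p(a')+p(b')\le48,
\]
which proves the first item.

Consider $\Mk_{A,1}$. Player $P$ values $Y+a+b$ at $M-12$ and does not prefer $F$ to it. Therefore
\[
p(C)\ge12+p(a)+p(b)+p(Y)-p(Z)\ge12+18+23=53 .
\]
The sets $Z+a'+c_2$ and $Z+a'+c_3$ do not contain $c_1$, so $H$ still values each of them at $M-17$. He prefers neither to $F$, so
\[
p(c_1)+p(c_3)\le17+p(a')\le35,\qquad p(c_1)+p(c_2)\le17+p(a')\le35 .
\]
Adding these inequalities gives $p(c_1)\le70-p(C)\le17$.
\end{proof}

Say that a good is \emph{raised} at $p$ if both of its items cost at least $18$.

\begin{proposition}[Equal demands]\label{prop:equal}
Let $p$ be a price vector.
\begin{enumerate}
\item If a good is not raised at $p$, then each of its buyers has the same demand at $p$ in all seven markets.
\item Suppose that every item of $Z$ costs at most $18$ and every item of $C$ costs at most $17$. Suppose also that either every item of $C$ costs at most $16$, or $G$ is raised. Then for every $j$, the demand of $H$ at $p$ is the same in $\Mk_{G,j}$ as in $\Mk_0$.
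\end{enumerate}
\end{proposition}
\begin{proof}
Lowering the values of sets that are not demanded leaves the demand unchanged. So it suffices to show that the sets whose values were lowered are not demanded in $\Mk_0$.

For the first item, some item of the good costs less than $18$. A buyer $i$ strictly gains by adding it to $\{w_i\}$, so $\{w_i\}$ is not demanded.

For the second item, suppose that in $\Mk_0$ player $H$ demands a small set $S$ that contains $c_j$ and an item $y\in G$. Since $S$ is small, it misses some item $x\in F$, and $p(x)\le18$. If $|S|\le k-2$, adding $x$ increases the value by at least $8k>18$. Hence $|S|=k-1$, and adding any item to $S$ increases the value by exactly $8k-f_0(S)$.

If $Z\not\subseteq S$, then $f_0(S)\le1+6+8(k-4)+6=8k-19$, and adding $x$ is again a strict gain. Hence $S=Z+c_j+y$, and its value is $M-17$.

Let $c,c'$ be the other two items of $C$. Adding $c$ is not a strict gain, so $p(c)\ge17$. Moving to $F$ is not a strict gain, so $17+p(y)\le p(c)+p(c')\le34$, that is, $p(y)\le17$. The first conclusion contradicts the alternative that all items of $C$ cost at most $16$. The second contradicts the alternative that $G$ is raised.
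\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
Claim~\ref{cl:class} and Proposition~\ref{prop:exist} give all but the last assertion. Suppose that an ascending auction succeeds on all seven markets. Prices never fall, so every vector that it posts in a market is dominated by a Walrasian price vector of that market.

First run the auction on $\Mk_0$. By Proposition~\ref{prop:forced}, each posted vector is at most $16$ on the items of $C$ and at most $18$ on the items of $Z$. Also, both goods are raised at the last vector. Let $t$ be the first round in which some good is raised, and let $G$ be a good that is raised at $p_t$. By Proposition~\ref{prop:equal}, at each of $p_0,\dots,p_{t-1}$ all demands are the same in the seven markets. So the auction posts $p_0,\dots,p_t$ in every one of them.

Now run the auction on $\Mk_{G,1}$, $\Mk_{G,2}$ and $\Mk_{G,3}$. We show by induction that the three runs coincide. Suppose that they coincide up to the posting of $p_\tau$, where $\tau\ge t$. Then $p_\tau$ is dominated by a Walrasian vector of each of the three markets. By Proposition~\ref{prop:forced}, $p_\tau(c_j)\le17$ for \emph{every} $j$, and $p_\tau$ is at most $18$ on the items of $Z$. The good $G$ is still raised, because $p_\tau\ge p_t$. By Proposition~\ref{prop:equal}, $H$ has the same demand in the three markets. Every other player has the same valuation in the three markets. So the auction makes the same next move in all three.

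The runs therefore stop at one common vector $p$, and $p(C)\le3\cdot17=51$. But Proposition~\ref{prop:forced} requires $p(C)\ge53$, a contradiction.
\end{proof}

Randomization cannot give an auction that always succeeds. Each fixing of the random choices fails on one of the seven markets, so on some market the failure probability is at least $1/7$.

The theorem also settles the one-step form of the question in~\cite[Section~5]{BLN}. That form asks for a rule which, given a non-Walrasian vector dominated by an unknown Walrasian vector, names an item whose price can be increased by $1$ while keeping this domination. Our markets have integral values and integral Walrasian vectors. A rule that performed this step for integral vectors, using only the demands seen so far, could be iterated from $0$ and would succeed on all seven. Hence no such rule exists for any $k\ge3$.

\section{Witnesses for the non-existence of an envy-free allocation}\label{sec:witness}

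In this section $k$ is fixed, and a valuation is given by its rational values on the small sets. A demanded set of more than $k$ items has a demanded subset of $k$ items, and its other items have price zero. So we only need to consider allocations whose sets have at most $k$ items. Likewise, minimizing $\mathrm L$ is a linear program of polynomial size. In particular, deciding envy-freeness and deciding existence of equilibrium are both in NP.

\subsection{A matching characterization for $GGS(3,M)$}

\begin{theorem}\label{thm:three}
For $GGS(3,M)$ markets one can decide in polynomial time whether a given price vector is envy free, whether it is Walrasian, and whether a Walrasian equilibrium exists.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:lp}, an equilibrium exists if and only if any one minimizer of $\mathrm L$ is Walrasian. So it suffices to treat a given vector $p$. We may assume $m\ge3$. Let $\pi_1\le\pi_2\le\pi_3$ be the three smallest prices, counted with multiplicity. If a player demands any triple, then the triples he demands are exactly those with prices $\pi_1,\pi_2,\pi_3$.

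Consider a player who demands some small set. Pad his small demand sets to size two with the elements $d_1,d_2$, in all possible ways. By Fact~\ref{fact:gs}, the padded sets are the bases of a matroid of rank two. Hence there are disjoint \emph{classes} $Q\subseteq\Omega\cup\{d_1,d_2\}$ such that the padded sets are exactly the pairs that meet two different classes. A player who demands no small set has no classes.

Guess the number $t\le n$ of players who receive triples and the number $e\le m$ of unallocated items, subject to $D:=2n+t+e-m\ge0$. Build the following graph, in the manner of Tutte's reduction of factors to matchings~\cite{Tut54}.
\begin{itemize}
\item There is a vertex for each item, and there are $D$ \emph{dummy} vertices.
\item Each player has two \emph{slots}. They are adjacent if he demands a triple.
\item For each class $Q$ of each player there is an edge $Q^-Q^+$. The vertex $Q^-$ is adjacent to both slots of the player. The vertex $Q^+$ is adjacent to the items of $Q$, and to all dummy vertices if $Q$ contains $d_1$ or $d_2$.
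\item There are $t$ groups of three \emph{collectors}. The $j$th collector of a group is adjacent to the items of price $\pi_j$.
\item There are $e$ further collectors. They are adjacent to all items when we test envy-freeness, and to the items of price zero when we test whether $p$ is Walrasian.
\end{itemize}

Take a perfect matching. The collectors cover $3t+e$ items. The remaining $m-3t-e+D=2(n-t)$ item and dummy vertices are matched to vertices $Q^+$. Now $Q^+$ is matched to an item or a dummy exactly when $Q^-$ is matched to a slot. So exactly $2(n-t)$ slots are matched to classes, and exactly $t$ players have their two slots matched to each other.

Give each of these $t$ players the items of one group of collectors. Every other player has his slots matched to two different classes. Give him the items, at most two, that are matched to these classes. Every player then receives a demand set, and the unallocated items are those matched to the last $e$ collectors.

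Conversely, take a supported allocation of the required kind, with $t$ triples and $e$ unallocated items. Padding its small sets takes $2(n-t)-(m-3t-e)=D$ elements, and reversing the construction gives a perfect matching. It remains to test the $O(nm)$ graphs for a perfect matching, which takes polynomial time~\cite{Edm}.
\end{proof}

The proof identifies the witness asked for in~\cite{BLN}. By Tutte's theorem~\cite{Tut47}, $p$ is not envy free exactly when each of these graphs has a vertex set $X$ whose removal leaves more than $|X|$ odd components. Together with Theorem~\ref{thm:auction}, this shows that an efficient characterization of envy-free prices does not by itself give an ascending auction.

\subsection{Hardness for $k\ge4$}

\begin{theorem}\label{thm:four}
There is an absolute constant $c>0$ such that the following hold for $GGS(k,M)$ markets, for every fixed $k\ge4$.
\begin{enumerate}
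\item It is NP-complete to decide whether the zero price vector is envy free.
\item It is NP-complete to decide whether a Walrasian equilibrium exists.
\item It is NP-hard to approximate $\OPT$ within a factor of $1-c/k$.
\end{enumerate}
\end{theorem}

Let $T_1,\dots,T_n$ be three-element subsets of a set $U$, where $|U|=3q$ and $n\ge q\ge2$. Let $\nu\le q$ be the largest number of pairwise disjoint sets among them. We use two known results. Deciding whether $\nu=q$ is NP-complete even when each element lies in exactly three of the sets~\cite{Gon}. Also, there are constants $\varepsilon>0$ and $\Delta$ such that it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\varepsilon)q$ when each element lies in at most $\Delta$ of the sets~\cite{Pet}.

Form $\Omega$ by adding \emph{filler} items to $U$ so that $m=nk-q$. This is possible because $nk-q\ge3q$. Let $M=3k$ and
\[
v_i(S)=\min\{M,\ 3|S|+|S\cap T_i|\},\qquad i=1,\dots,n .
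\]
This is the valuation of Lemma~\ref{lem:template} with slope $3$ and bonus $|S\cap T_i|$.

\begin{lemma}\label{lem:cover}
In this market $\OPT\le nM-(q-\nu)$. If $\nu=q$, then $\OPT=nM$.
\end{lemma}
\begin{proof}
Given an allocation, let $j_i=\max\{0,k-|S_i|\}$. Then $\sum_i j_i\ge nk-m=q$. If $j_i\ge1$, then $M-v_i(S_i)=3j_i-|S_i\cap T_i|$. Hence $M-v_i(S_i)\ge j_i$ for every player, except that $M-v_i(S_i)=j_i-1$ when $j_i=1$ and $T_i\subseteq S_i$. The exceptional players hold disjoint sets $T_i$, so there are at most $\nu$ of them. This proves the inequality.

If $\nu=q$, choose $q$ players with disjoint sets $T_i$. Give each of them $T_i$ and $k-4$ fillers, and give every other player $k$ fillers. This uses exactly $m$ items, and every player has value $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Since $m\ge k$, the sets demanded at zero prices are those of value $M$. So the zero vector is envy free if and only if $\OPT=nM$, that is, if and only if $\nu=q$. This proves the first item.

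For the second item, let each element lie in exactly three sets. Then $n=3q$ and there are $q(3k-4)$ fillers. With probability $1/3$, give player $i$ the set $T_i$ and $k-4$ uniformly random fillers. With probability $2/3$, give him $k$ uniformly random fillers. Each element of $U$ is used once in expectation. The expected number of fillers used is $q(k-4)+2qk=q(3k-4)$, so by symmetry each filler is also used once. Thus $\LP=nM$. By Fact~\ref{fact:lp} and Lemma~\ref{lem:cover}, an equilibrium exists if and only if $\nu=q$.

For the third item, we have $n\le\Delta q$. If $\nu=q$, then $\OPT=nM$. If $\nu\le(1-\varepsilon)q$, then
\[
\OPT\le nM-\varepsilon q\le\Big(1-\frac{\varepsilon}{3\Delta k}\Big)nM .
\]
Any positive $c<\varepsilon/(3\Delta)$ will do.
\end{proof}

The minimal demand sets at zero prices can be listed in polynomial time. So the first item also holds when they are the input, which is the form of the question in~\cite{BLN}.

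\section{Conclusions}

In the family $GGS(k,M)$, the guarantee of equilibrium and the existence of an ascending auction both end at $k=2$. The auction is lost even when an equilibrium is promised. An efficient test for envy-free prices survives at $k=3$ and, unless P${}={}$NP, no further.

Two questions remain. The first is the constant in the ratio $1-\Theta(1/k)$, which our bounds place asymptotically between $1/6$ and $1$. The second concerns the shape of the prices in Section~\ref{sec:auction}. In the markets $\Mk_{G,j}$, one item is forced to be cheaper than some others among the $k$ cheapest. We do not know whether an ascending auction exists for $GGS(3,M)$ under the stronger promise of an equilibrium in which the three cheapest items have the same price.

\appendix
\section{Proof of Proposition~\ref{prop:exist}}

All items are allocated in $\mathcal S$. So we only need to check that each player demands his set at the stated prices, in $\Mk_0$ and in $\Mk_{A,1}$. All the utilities computed below are positive, so the empty set can be ignored.

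\paragraph{Players $1,\dots,5$.}
Let the player have slope $s$ and bonus $f$. His utility from a non-empty set $S$ is at most
\[
M-ks+f(S)+\sum_{x\in S}\big(s-p(x)\big).
\]
Equality holds for small sets, except for $\{w_i\}$ when his good is high. We split this expression into the constant $M-ks$ and a contribution from each item. The bonus for a good is credited to the first item taken from it.

For player $5$, the item $w_5$ contributes $16+6-18=4$, and every other item contributes at most $0$. So he demands $\{w_5\}$.

For a buyer $i$ of a low good, $w_i$ contributes $12+6-18=0$, and so does the first item of his good. Every other item contributes a negative amount. So he demands $\{w_i\}$, and also $\{w_i\}$ together with one item of his good.

For a buyer $i$ of the high good $B$ in $\Mk_{A,1}$, the item $w_i$ contributes $0$ and the first item of $B$ contributes $12+6-23=-5$. Every other item contributes at most $12-17=-5$. So each set that contains an item other than $w_i$ has utility at most $M-12k-5$, and $\{w_i,b'\}$ attains this bound. The set $\{w_i\}$ has the same utility, because its value was lowered by $5$. So both sets are demanded.

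\paragraph{Players $H$ and $P$.}
In both markets $F$ is a cheapest set of $k$ items. So the best utility from a set that is not small is $M-p(F)$. Here $p(F)=16k$ in $\Mk_0$, and $p(F)=18k-1$ in $\Mk_{A,1}$.

Both players have slope at least $24$, and all prices are at most $23$. So adding an item to a set of at most $k-2$ items is a strict gain. It remains to examine the sets $S$ of size $k-1$. Their utility is $M-s-(p(S)-f(S))$, and we call $p(S)-f(S)$ the \emph{net cost}. We split it among the items as before.

\begin{itemize}
\item \emph{Player $H$ in $\Mk_0$.} Each item of $Z$ has net cost $8$. The first item of each good has net cost $12$, and every other item has net cost at least $15$. The total is at least $8(k-3)+24=8k$. So the utility is at most $M-16k$, and $F$ is demanded.

\item \emph{Player $H$ in $\Mk_{A,1}$.} Each item of $Z$ has net cost $10$. The first item taken from $A+c_1$, counting items of $A$ first, has net cost at least $12$. Every other item has net cost at least $17$. This includes $c_1$ when $S$ meets $A$, since it then earns no bonus. The total is at least $10(k-3)+12+17=10k-1$. So the utility is at most $M-18k+1$, and $F$ is demanded.

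\item \emph{Player $P$ in $\Mk_0$.} Each item of $Y$ has net cost $8$. The first item of each good has net cost $10$, and every other item has net cost at least $16$. The minimum total is $8k-4$, attained by $Y+a+b$. Its utility is $M-16k=M-p(F)$, so it is demanded.

\item \emph{Player $P$ in $\Mk_{A,1}$.} Each item of $Y$ and the first item of $A$ have net cost $10$. The first item of $B$ has net cost $15$, and every other item has net cost at least $17$. The minimum total is $10k-5$, attained by $Y+a+b$. Its utility is $M-18k+1=M-p(F)$, so it is demanded.
\end{itemize}
This proves the proposition for $\Mk_0$ and $\Mk_{A,1}$. The other five markets follow by symmetry. \qed

\end{document}
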